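# Max-linear programming by a single descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** A max-linear program asks for the minimum or maximum of $f^T\otimes x$ subject to $A\otimes x\oplus c=B\otimes x\oplus d$, where $\oplus$ is maximum and $\otimes$ is addition. Butkovic and Aminu proved that a program with $m$ equations, $n$ variables and finite integer entries of absolute value at most $K$ can be solved in $O(mn(m+n)K\log K)$ operations. We give a short, self-contained proof, which also improves their bound to $O(mnK)$. We homogenize the system, start from an explicit vector and repeatedly subtract 1 from a variable that attains the larger side of a violated equation. One inequality shows that this procedure loses no real solution and that it stops in time. The proof needs no bisection, no feasibility subroutine and no separate integrality argument.

*Keywords:* max-linear programming; greatest solution; pseudo-polynomial algorithm.

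## 1. Problem formulation

Suppose that $n$ processors start at times $x_1,\dots,x_n$ and work on $m$ pairs of products. Processor $j$ needs time $a_{ij}$ for its part of the first product of pair $i$, and time $b_{ij}$ for its part of the second. A product is released once all its parts are ready, but the two products are not released before times $c_i$ and $d_i$, respectively. They are released together exactly when

$$\max(a_{i1}+x_1,\dots,a_{in}+x_n,c_i)=\max(b_{i1}+x_1,\dots,b_{in}+x_n,d_i).$$

Write $a\oplus b=\max(a,b)$ and $a\otimes b=a+b$, and use these operations to form sums and products of matrices. The $m$ conditions become

$$A\otimes x\oplus c=B\otimes x\oplus d. \tag{1}$$

Let $S\subseteq\mathbb R^n$ be the solution set of (1). A 'max-linear program' is the task of minimizing or maximizing

$$f(x)=f^T\otimes x=\max_j\,(f_j+x_j)$$

over $S$. The infimum and supremum are denoted by $f^{\min}$ and $f^{\max}$.

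As in Butkovic & Aminu (2008), all entries of $A,B,c,d,f$ are finite. Let $K$ be the largest of their absolute values and 1. An 'operation' is an addition, subtraction, comparison or memory access.

**THEOREM 1.1**

(a) Let the entries be real and $S\ne\emptyset$. Then $f^{\min}=-\infty$ if and only if $c=d$, and $f^{\max}=+\infty$ if and only if $A\otimes x=B\otimes x$ has a solution in $\mathbb R^n$. Each of $f^{\min}$ and $f^{\max}$ is attained if it is finite.

(b) Let the entries be integers. For either program, $O(mnK)$ operations suffice to recognize infeasibility or unboundedness, and otherwise to find an integer vector that is optimal among all real feasible vectors. In particular, finite optimal values are integers.

With the bound $O(mn(m+n)K\log K)$, this is the main result of Butkovic & Aminu (2008, Theorems 5.1–5.4, together with Theorems 3.3 and 3.4 and Corollary 3.5); see also Butkovic (2010, Chapter 10). Their proof obtains attainment by compactness and integrality by an auxiliary reduction algorithm. It then bisects the range of objective values. Each bisection step calls the alternating method of Cuninghame-Green & Butkovic (2003), whose analysis is quoted.

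Later approaches use further theory. Gaubert *et al.* (2012) treat the more general linear-fractional problem by bisection and Newton methods for parametric mean-payoff games. Allamigeon *et al.* (2015) develop a tropical simplex method. Recent preprints announce a quasi-polynomial algorithm for mean-payoff games (OpenAI, 2026) and claim a strongly polynomial substitution method for tropical programs (Truffet, 2026). We use none of these results. Our aim is a short proof, and we do not claim the best running time for large $K$.

The proof builds on two known ideas. The first is to optimize by computing a greatest solution. The closest earlier work here is Gonçalves *et al.* (2014), whose algorithms rest on greatest and smallest solutions of tropical equations and on a tropical form of the transformation of Charnes & Cooper (1962). The normalization in Proposition 3.1 below is of this type.

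The second idea is to approach a greatest solution from above, as in Cuninghame-Green & Zimmermann (2001) and, with a pseudo-polynomial bound, Akian *et al.* (2011). Our infeasibility test is that of the alternating method. Variables are updated one at a time by Bezem *et al.* (2008) for max-atoms and by Brim *et al.* (2011) for energy games, and the bookkeeping in Lemma 4.2 is in the spirit of the latter paper.

What we add is a way of combining these ideas that leaves little to prove. Two explicit starting vectors with components of size $O(K)$ reduce each program to one descent, and steps of length 1 reduce the analysis of that descent to one inequality. Sections 2–4 contain the whole proof and quote no outside result. Section 5 gives an example. Section 6, which is not needed for Theorem 1.1, recovers the guarantees of the original bisection method.

## 2. Max-algebraic preliminaries

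Vectors are compared componentwise. For $\lambda\in\mathbb R$, the 'translate' $z+\lambda$ is obtained by adding $\lambda$ to every component of $z$. Put

$$E=(e_{ij})=(A\,|\,c),\qquad G=(g_{ij})=(B\,|\,d),\qquad H=\{z\in\mathbb R^{n+1};\ E\otimes z=G\otimes z\}.$$

The set $H$ is closed under translations and under $\oplus$. For $y\in\mathbb R^n$ and $t\in\mathbb R$,

$$(y,t)\in H\iff y-t\in S. \tag{2}$$

In particular, $H$ is empty exactly when $S$ is. For $u\in\mathbb R^{n+1}$, let

$$H(u)=\{w\in H;\ w\le u\}.$$

**LEMMA 2.1** Every $w\in H$ has a translate in $H(u)$ that agrees with $u$ in some component.

*Proof.* Translate by $\min_j(u_j-w_j)$. □

The next lemma is needed only for non-integer entries, since in the integer case the algorithm constructs the vector in question.

**LEMMA 2.2** If $S\neq\emptyset$, then $H(u)$ has a greatest element.

*Proof.* By Lemma 2.1, $H(u)$ is non-empty. Let $z$ be its componentwise supremum and let $\varepsilon>0$. For each $j$, choose $w^j\in H(u)$ with $w^j_j>z_j-\varepsilon$. Then $w^1\oplus\dots\oplus w^{n+1}$ belongs to $H(u)$ and lies between $z-\varepsilon$ and $z$. Since $H(u)$ is topologically closed, $z\in H(u)$. □

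## 3. Max-linear programs and greatest solutions

In this section the entries are real. The two starting vectors are

$$u^{\min}=(-f_1,\dots,-f_n,\,3K),\qquad u^{\max}=(2K,\dots,2K,\,0).$$

The first is chosen because $y\le -f$ means $f(y)\le0$. Under this restriction, making $f(y-t)$ small amounts to making $t$ large.

**PROPOSITION 3.1**

(a) If $c=d$, then $S\ne\emptyset$ and $f^{\min}=-\infty$.

(b) If $c\ne d$ and $(y,t)$ is the greatest element of $H(u^{\min})$, then $y-t$ minimizes $f$ over $S$ and $f^{\min}=-t$.

*Proof.* (a) If all $x_j\le-2K$, then both sides of (1) equal $c$.

(b) By symmetry, suppose that $c_i>d_i$ for some $i$. Let $x\in S$. Equation $i$ forces $b_{ij}+x_j\ge c_i$ for some $j$, so $f(x)\ge-3K$. Hence the translate $(x-f(x),-f(x))$ of $(x,0)$ lies in $H(u^{\min})$, which gives $f(x)\ge-t$. On the other hand, $y-t\in S$ by (2), and $f(y-t)=f(y)-t\le-t$. □

**PROPOSITION 3.2** Let $(y,t)$ be the greatest element of $H(u^{\max})$.

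(a) If $y_j=2K$ for some $j$, then $A\otimes y=B\otimes y$ and $f^{\max}=+\infty$.

(b) Otherwise $y$ is the greatest element of $S$, and so it maximizes $f$ over $S$.

*Proof.* (a) All components of $A\otimes y$ and $B\otimes y$ are at least $K$, while those of $c+t$ and $d+t$ are at most $K$. So $(y,t)\in H$ says that $A\otimes y=B\otimes y$. For any solution $y$ of this last system, $y+\lambda\in S$ for all large $\lambda$, and thus $f^{\max}=+\infty$.

(b) Take any $x$ in the non-empty set $S$. By Lemma 2.1, some translate $(x+\lambda,\lambda)$ lies in $H(u^{\max})$ and agrees with $u^{\max}$ in a component. We have

$$(x+\lambda,\lambda)\le(y,t)\le u^{\max}$$

and all $y_j<2K$, so this component is the last one. Hence $\lambda=t=0$, and therefore $y\in S$ and $x\le y$. □

*Proof of Theorem 1.1(a).* The greatest elements in both propositions exist by Lemma 2.2. Proposition 3.1 settles minimization. If $A\otimes x=B\otimes x$ is solvable, then $f^{\max}=+\infty$, as shown in the proof of Proposition 3.2(a). If it is not, then Proposition 3.2(b) applies and gives a maximizer. □

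## 4. The algorithm for the integer case

We now assume that all entries are integers. Each side of an equation of $E\otimes z=G\otimes z$ is the maximum of $n+1$ 'terms', one for each variable.

**ALGORITHM 4.1** DESCENT

Input: $E$, $G$ and $u\in\mathbb Z^{n+1}$ with all $|u_j|\le3K$.

Output: the greatest element of $H(u)$, or an indication that $S=\emptyset$.

1. $z:=u$.
2. If $z_k<u_k$ for every $k$, then stop ($S=\emptyset$).
3. If $E\otimes z=G\otimes z$, then stop and return $z$.
4. Choose a violated equation and a variable $z_j$ whose term attains its larger side. Set $z_j:=z_j-1$ and go to 2.

**LEMMA 4.1** DESCENT is correct and performs Step 4 at most $8K(n+1)$ times.

*Proof.* Consider $z$ just before an execution of Step 4. By symmetry, let the larger side be the left side of equation $i$, so that $e_{ij}+z_j>(G\otimes z)_i$. Both numbers are integers, and hence

$$z_j-1\ \ge\ (G\otimes z)_i-e_{ij}. \tag{3}$$

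*The algorithm stops.* Since Step 2 was passed, $z_k=u_k$ for some $k$. By (3),

$$z_j-1\ge g_{ik}+u_k-e_{ij}\ge-5K.$$

So every component stays in $[-5K,3K]$ and is lowered at most $8K$ times.

*No solution is lost.* Let $w\in H(u)$, not necessarily integer. If $w\le z$, then by (3),

$$z_j-1\ge(G\otimes w)_i-e_{ij}=(E\otimes w)_i-e_{ij}\ge w_j.$$

Thus $w\le z$, which is true at the start, holds throughout.

If $S=\emptyset$, the algorithm can stop only at Step 2. If $S\ne\emptyset$, Lemma 2.1 gives $w\in H(u)$ and $k$ with $w_k=u_k$. Then $z_k=u_k$ throughout, so the algorithm stops at Step 3. At that point $z$ belongs to $H(u)$ and is an upper bound for it. □

Evaluating all equations afresh in every iteration costs $O(mn^2K)$ operations in total, which is already within the bound of Butkovic and Aminu. The next lemma serves only to save a further factor of $n$.

**LEMMA 4.2** DESCENT can be carried out in $O(mnK)$ operations.

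*Proof.* For each of the $2m$ sides, store its value $v$ and the least index $p$ of a term equal to $v$. Initialization takes $O(mn)$ operations.

After Step 4, update each side as follows. While term $p$ is smaller than $v$, advance $p$; on passing $n+1$, lower $v$ by 1 and reset $p$ to 1. Terms are integers and never increase, so all terms remain at most $v$ and those before $p$ remain below $v$. The update is therefore correct. Since $v$ stays in $[-6K,4K]$, each pointer moves $O(nK)$ times during the whole run.

Also store the number of indices $k$ with $z_k=u_k$. Apart from the pointer moves, each of the $O(nK)$ iterations then takes $O(m)$ operations. □

*Proof of Theorem 1.1(b).* To minimize, report $f^{\min}=-\infty$ if $c=d$, and otherwise run DESCENT from $u^{\min}$. To maximize, run it from $u^{\max}$. In $O(mnK)$ operations, the run either shows that $S=\emptyset$ or returns the greatest element $(y,t)$ of $H(u)$, which is an integer vector by construction. By Proposition 3.1, the first run yields the minimizer $y-t$. By Proposition 3.2, the second shows that $f^{\max}=+\infty$ if some $y_j=2K$, and yields the maximizer $y$ otherwise. □

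## 5. An example

We take the minimization problem of Butkovic & Aminu (2008, Section 6), where $f=(3,1,4,-2,0)^T$ and

$$E=\begin{pmatrix}17&12&9&4&9&12\\9&0&7&9&10&15\\19&4&3&7&11&13\end{pmatrix},\qquad
G=\begin{pmatrix}2&11&8&10&9&12\\11&0&12&20&3&12\\2&13&5&16&4&3\end{pmatrix}.$$

Here $K=20$. Each line below results from applying Step 4 to the indicated equation until that equation holds.

| Equation | $z$ |
|---|---|
| start | $(-3,-1,-4,2,0,60)$ |
| 3 | $(-3,-1,-4,2,0,5)$ |
| 2 | $(-3,-1,-4,0,0,5)$ |
| 3 | $(-3,-1,-4,0,0,3)$ |
| 2 | $(-3,-1,-4,-2,0,3)$ |
| 3 | $(-5,-1,-4,-2,0,1)$ |
| 2 | $(-5,-1,-4,-4,0,1)$ |
| 3 | $(-7,-1,-4,-4,0,-1)$ |
| 2 | $(-7,-1,-4,-6,0,-1)$ |

The last vector satisfies $E\otimes z=G\otimes z=(11,14,12)^T$ and has $t=-1$. Hence $f^{\min}=1$, attained at $(-6,0,-3,-5,1)^T$. The original computation reaches the same vector by solving four two-sided systems, after a feasible starting vector has been supplied.

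## 6. The bisection method revisited

Butkovic and Aminu state their theorems for bisection algorithms, which also give approximate solutions for real entries. For completeness we recover these guarantees. The initial bounds, the interval property and the test used here are theirs, while Section 4 replaces their integrality proofs and the alternating method.

Let $S\neq\emptyset$ and let the optimal value be finite. After exchanging the sides of some equations, we have $c\ge d$. Put

$$L=\max_{i:\,c_i>d_i}\min_j\,(f_j+c_i-b_{ij}),\qquad U=\max_{i,j}\,(f_j+c_i-a_{ij}),\qquad L'=f(h),$$

where $h_j=\min_i\min(c_i-a_{ij},\,d_i-b_{ij})$. Let $D=U-L$ for minimization and $D=U-L'$ for maximization.

The method keeps an interval containing the optimal value, one end of which is the value of a known feasible vector. It first tests whether the other end is in $f(S)$, and stops if so. It then repeatedly tests the midpoint, which replaces the attained end if it is in $f(S)$ and the other end if it is not. It stops when the length is at most $\varepsilon$. The integer version rounds midpoints and stops at length 1.

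**PROPOSITION 6.1** Under these assumptions, and given a feasible vector, bisection finds an $x\in S$ whose value is within $\varepsilon>0$ of the optimum by solving $O(\log(2+D/\varepsilon))$ two-sided systems. For integer entries, with DESCENT as the solver, the integer version finds an optimal integer vector in $O(mnK\log(2K))$ operations.

*Proof.* *The initial interval.* Let $x\in S$. For each $i$ with $c_i>d_i$, some $j$ has $b_{ij}+x_j\ge c_i$, so $f(x)\ge L$. If $(A\otimes x)_i\le c_i$ for some $i$, then $f(x)\le U$. If there is no such $i$, then $A\otimes x=B\otimes x$. In that case $f^{\max}=+\infty$, and $x$ can be translated downwards within $S$ until such an $i$ appears.

So minimization can start from $[L,f(x)]\subseteq[L,U]$, and a finite $f^{\max}$ is at most $U$. Since $A\otimes h\le c$ and $B\otimes h\le d$, we have $x\oplus h\in S$. So maximization can start from $[f(x\oplus h),U]\subseteq[L',U]$.

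*The steps.* Let $x,x'\in S$ and $f(x)\le\alpha\le f(x')$. Put $\lambda=\alpha-f(x')\le0$. Applying (2) to $(x,0)\oplus(x'+\lambda,\lambda)$ shows that $x\oplus(x'+\lambda)$ is feasible, and its value is $\alpha$. Hence $f(S)$ is an interval, and each halving retains the optimal value. To test whether $\alpha\in f(S)$, append to (1) the equation

$$\max(f(x),\alpha-1)=\max(f(x)-1,\alpha),$$

which is equivalent to $f(x)=\alpha$. This proves the first assertion.

*Integer entries.* By (2), DESCENT with $u=0$ finds an integer solution of any solvable integer system of the form (1). It supplies the initial vector and performs the tests. All interval ends are then integers in $[-3K,3K]$, so there are $O(\log(2K))$ tests, each costing $O(mnK)$ operations. The optimal value is an attained integer by Theorem 1.1, so at length 1 it is the attained end of the interval. □
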